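# Optimal Convergence Rates for Adaptive Simulation with a Perfect Control Variate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Henderson and Simon showed that a mean can be estimated at rate $n^{-1}$ from $n$ replications when a parameterized family of control variates has a perfect (zero-variance) member. They assume an unbiased estimator of the perfect parameter $u^*$, a variance function with bounded continuous second derivatives, and a bound $c\|u-u^*\|^{2+\gamma}$ on the central moment of order $2+\delta$. We show that these assumptions always permit a polynomially faster rate, and we determine the minimax rate up to a logarithmic factor. If the Hessian of the variance at $u^*$ is also positive definite, the minimax rate is $n^{-1-\gamma/(2(\delta-\gamma))}$ when $\gamma<\delta$ and is exponential when $\gamma=\delta$. One unbiased estimator, which uses none of the constants in the assumptions, attains all three rates. The lower bounds apply to schemes that use one parameter value per replication.

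**Keywords:** Adaptive Monte Carlo, control variates, variance reduction, minimax rate, direct search.

## 1 Introduction

The method of control variates estimates $\mu=EX$ by averaging replicates of $\hat X(u)=X+Y(u)$, where $Y(u)$ has mean zero for every $u\in\mathbb R^d$. Let $\nu(u)$ be the variance of $\hat X(u)$. If $\nu(u^*)=0$, then $Y(u^*)$ is called a perfect control variate. Approximating martingales supply such families for many Markov models [5]. A simulation that learns $u^*$ as it runs can then beat the canonical rate $n^{-1/2}$. As usual, $Z_n$ converges to $\mu$ *at rate* $b_n$ if $(Z_n-\mu)/b_n$ is bounded in probability.

Henderson and Simon [7] obtained an exponential rate when the estimated vector is $u^*$ itself and the user supplies enough averaging. For the general case they estimate $u^*$ by a sample mean of i.i.d. observations $\xi_i$. They assume that $\nu''$ is bounded and continuous, and that
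$$E|\hat X(u)-\mu|^{2+\delta}\le c\|u-u^*\|^{2+\gamma}\tag{1}$$
for some $\delta,\gamma>0$. Their Theorem 5 is a central limit theorem at rate $n^{-1}\sqrt{\ln n}$, and their Theorem 9 reaches $n^{-1}$ by reweighting. Both are stated for $d=1$, with an extension to $d>1$ noted. They describe $n^{-1}$ as the best rate for this setting. Their argument for this concerns weighted averages in which the parameter is tuned by a sample mean. We consider a larger class of procedures.

**Definition 1** *A scheme of runlength $n$ makes at most $n$ replications and then reports an estimate of $\mu$. Before each replication it chooses one parameter $u$, using the earlier output and possibly independent randomization. It then observes a fresh copy of $(X,Y(u),\xi)$.*

We find the best rates for such schemes under the assumptions of [7, Theorem 5], in every fixed dimension.

| Additional assumption | Best rate in [7] | Minimax rate |
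|---|---|---|
| None | $n^{-1}$ | $n^{-(1+\lambda)/2}$, up to logarithms |
| $\nabla^2\nu(u^*)$ positive definite, $\gamma<\delta$ | $n^{-1}$ | $n^{-1-\gamma/(2(\delta-\gamma))}$ |
| $\nabla^2\nu(u^*)$ positive definite, $\gamma=\delta$ | $n^{-1}$ | $e^{-\Theta(n)}$ |

Here
$$\lambda=\min_{0\le x\le1}\max\left\{\beta(x),\ \frac{(2+\gamma)\beta(x)+\delta x}{2+\delta}\right\},\qquad \beta(x)=1+\frac{2(1-x)}d.\tag{2}$$
The maximum exceeds 1 for every $x$, so $\lambda>1$. If $d\delta\le4+2\gamma$, then $\lambda=1+\gamma/(2+\delta)$. For $d=1$, positive definiteness is needed for the normal limit in [7] to be nondegenerate. It forces $\gamma\le\delta$, so the last two rows cover every such problem. The gain comes from using the spread of the simulation output, as well as the $\xi_i$, to locate $u^*$.

Later work has taken other directions. Kim and Henderson [10] tune nonlinear families by stochastic approximation and by sample average approximation, with limit theorems on the canonical scale. Gobet and Maire [4] and Munos [14] prove geometric convergence by exploiting the linear equations satisfied by Markov expectations. Neufeld et al. [17] allocate replications among finitely many unbiased estimators, and leave continuous families for future work. Henderson and Pasupathy [6] tune control variates jointly with importance sampling. To our knowledge, the optimal rates under the assumptions of [7] have not been determined before.

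Our estimator is assembled from known devices: the median of means [16], compass search [11], hierarchical partitions [15], elimination with growing sample sizes [9], and division of a budget among guesses of an unknown constant [12]. Taking a step proportional to the square root of a noisy function value appears in [3]. Exponential convergence of noisy search, when the noise vanishes at the optimum, is studied in [2, 8]. Our contribution is to identify the rates above, to attain them simultaneously, and to prove matching lower bounds.

Two cautions are in order. First, the results are asymptotic, and our constants are large. Second, Definition 1 matters for the lower bounds. If one replication can be evaluated at all parameter values, then structured families may allow $\mu$ to be found exactly, for example by least squares [1, 18]. The assumptions of [7] impose no such structure.

Section 2 gives two examples. Section 3 states the assumptions and analyzes selection by sample variance. Section 4 constructs the estimator and proves the upper bounds and two central limit theorems. Section 5 proves the lower bounds, and Section 6 concludes. Norms are Euclidean unless marked otherwise, a prime denotes transposition, and $e_1,\dots,e_d$ are the coordinate vectors.

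## 2 Two Examples

Consider the finite absorbing Markov chain $Z$ of [7, Section 2], with transient transition matrix $P$, absorption time $T$ and cost function $g$. Fix one initial state $x$ and let $X=\sum_{k<T}g(Z_k)$. Define a random vector $W$ by
$$f'W=f(x)+\sum_{k<T}[(P-I)f](Z_k)\quad\text{for all }f.$$
It has mean zero and moments of all orders.

Let $F(u)$ be a possibly nonlinear family of candidate value functions with $F(u^*)=g+PF(u^*)$, and put $Y(u)=F(u)'W$. Then
$$\hat X(u)-\mu=(F(u)-F(u^*))'W.$$
If $F$ and its first two derivatives are bounded and continuous, then so is $\nabla^2\nu$, and (1) holds with $\gamma=\delta$. In general $u^*\ne\mu$, so the exponential schemes of [7] do not apply as stated. Our estimator converges exponentially provided that $\nabla^2\nu(u^*)$ is positive definite and an unbiased, finite-variance $\xi$ is available.

The second example shows what can happen when $\gamma<\delta$. Throughout the paper, let
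$$\theta=1-\gamma/\delta.$$
For $h=\|u-u^*\|\le1$, let $\hat X(u)-\mu$ equal $\pm h^{1-\theta}$ with probability $h^{2\theta}/2$ each, and 0 otherwise. The variance is $h^2$, and the moment in (1) is $h^{2+\gamma}$. When $h$ is much smaller than $n^{-1/(2\theta)}$, a run of length $n$ usually shows no variation at all. This suggests that sample variances can locate $u^*$ to within $n^{-1/(2\theta)}$, after which averaging gains a further factor $n^{-1/2}$. Sections 4 and 5 prove that this guess is correct.

## 3 Structuring the Problem

A *model* specifies the law of $(X,Y(u),\xi)$ for each $u\in\mathbb R^d$, measurably in $u$. The variables $X$ and $Y(u)$ are real and square integrable, with $EX=\mu$ and $EY(u)=0$. Write $M(u)=E|\hat X(u)-\mu|^{2+\delta}$. We use the following assumptions.

- **(A1)** $\nu(u^*)=0$, and $\nu$ is twice continuously differentiable with $\|\nabla^2\nu\|\le L$ in operator norm.
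- **(A2)** $M(u)\le c\|u-u^*\|^{2+\gamma}$ for all $u$.
- **(A3)** $E\xi=u^*$ and $E\|\xi-u^*\|^2\le\sigma^2$.
- **(A4)** For some $a,\rho>0$, $\nabla^2\nu(u)\succeq2aI$ whenever $\|u-u^*\|\le\rho$.

Assumptions (A1)–(A3) are those of [7, Theorem 5], without its fourth moment of $\xi$. Given (A1), assumption (A4) just says that $\nabla^2\nu(u^*)$ is positive definite. Since $\nu^{1+\delta/2}\le M$, assumptions (A1), (A2) and (A4) imply $\gamma\le\delta$.

The symbol $C$ denotes a finite constant that may change from line to line. Such constants, and the meaning of "$n$ large," depend only on $d$ and the constants in the assumptions in force.

Assumption (A1) gives
$$\nu(u)\le\tfrac L2\|u-u^*\|^2,\qquad \|\nabla\nu(u)\|^2\le2L\nu(u),\qquad \nu(y)\le2\nu(u)+L\|y-u\|^2.\tag{3}$$
All three follow from Taylor's theorem. For the second, use $\nu(u-\nabla\nu(u)/L)\ge0$.

Given $2m$ fresh replications at $u$, let
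$$S_m(u)=\frac1{2m}\sum_{i=1}^m\big(\hat X_{2i-1}(u)-\hat X_{2i}(u)\big)^2,$$
so that $ES_m(u)=\nu(u)$. A *match of size $m$* among the entrants $y_1,\dots,y_K$ computes each $S_m(y_i)$ afresh. The winner is the first entrant with the smallest value. For $0<\epsilon<1$, define
$$\phi_{m,\epsilon}(u)=\nu(u)\,P\big(S_m(u)<(1-\epsilon)\nu(u)\big).$$
The next result shows that only the lower tail of $S_m$ needs to be controlled.

**Proposition 1** *The winner $w$ of a match of size $m$ among fixed entrants satisfies*
$$(1-\epsilon)E\nu(w)\le\min_i\nu(y_i)+\sum_i\phi_{m,\epsilon}(y_i).$$

**Proof:** For every $l$ we have $S_m(w)\le S_m(y_l)$, and therefore
$$(1-\epsilon)\nu(w)\le S_m(y_l)+\sum_i\nu(y_i)1\{S_m(y_i)<(1-\epsilon)\nu(y_i)\}.$$
Take expectations and minimize over $l$. ■

When the entrants are random, we apply Proposition 1 conditionally on the past. Define
$$\psi(h,m)=\min\Big\{h^2,\ \big(h^{2+\gamma}m^{-\delta/2}\big)^{2/(2+\delta)}\Big\}.$$

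**Lemma 2** *Assume (A1) and (A2). There is a $q>0$, depending only on $\delta$, such that whenever $\nu(u)>0$,*
$$\phi_{m,\epsilon}(u)\le\nu(u)\exp\big\{-qm\,\epsilon^{2+2/\delta}\,\nu(u)^{1+2/\delta}M(u)^{-2/\delta}\big\}.\tag{4}$$
*Moreover, if $\|u-u^*\|\le h$, then*
$$\nu(u)\le C\psi(h,1)\qquad\text{and}\qquad\phi_{m,\epsilon}(u)\le C\epsilon^{-2}\psi(h,m).\tag{5}$$

**Proof:** Suppress $u$. The statistic $S_m$ averages $m$ independent copies of $W=(\hat X_1-\hat X_2)^2/2$, and $EW^{1+\delta/2}\le2^{1+\delta/2}M$. Put
$$\tau=\left(\frac{2^{2+\delta/2}M}{\epsilon\,\nu^{1+\delta/2}}\right)^{2/\delta},\qquad \tilde W=\min\{W,\tau\nu\}.$$
Then $E(W-\tilde W)\le(\tau\nu)^{-\delta/2}EW^{1+\delta/2}\le\epsilon\nu/2$, and $E\tilde W^2\le\tau\nu^2$.

We use the standard lower-tail argument for nonnegative variables [13]. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, for $t>0$ we have
$$Ee^{-t\tilde W}\le\exp\{-t(1-\epsilon/2)\nu+t^2\tau\nu^2/2\}.$$
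The exponential Markov inequality with $t=\epsilon/(2\tau\nu)$ gives
$$P(S_m<(1-\epsilon)\nu)\le\exp\{-m\epsilon^2/(8\tau)\},$$
which is (4).

The first bound in (5) follows from (3) and $\nu\le M^{2/(2+\delta)}$. For the second, note first that $\phi_{m,\epsilon}\le\nu\le Lh^2/2$. Also, $\nu\exp(-x\nu^{1+2/\delta})\le x^{-\delta/(2+\delta)}$ for all $x>0$. Hence (4) gives
$$\phi_{m,\epsilon}\le C\epsilon^{-2}(Mm^{-\delta/2})^{2/(2+\delta)},$$
and (A2) completes the proof. ■

The exponent $\lambda$ is related to $\psi$ as follows. For real $m\in[1,n]$, put $h_m=n^{-1/2}(m/n)^{1/d}$. Substituting $m=n^x$ and comparing with (2) gives the first of the relations
$$\max_{1\le m\le n}\psi(h_m,m)=n^{-\lambda},\qquad \psi(th,m)\le t^{2+\gamma}\psi(h,m)\quad(t\ge1).\tag{6}$$
The second is immediate from the definition of $\psi$.

## 4 An Adaptive Estimator using Sample Variances

The only inputs to the design are $n$ and $d$. Let
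$$k=\lceil(\ln n)^2\rceil,\qquad r=\frac k{\sqrt n},\qquad N=\lfloor n/4\rfloor,\qquad T_j=\left\lfloor\frac n{200\,d\,4^j}\right\rfloor.$$
Let $J$ be the largest $j$ with $T_j\ge1$, and let $D$ be the largest integer with $2D2^{dD}\le n/4$. Take $n$ large enough that $J,D\ge1$ and $n\ge4k$.

1. **Localize.** Using replications at $u=0$, form $k$ independent sample means of $\xi$, each of size $\lfloor n/(4k)\rfloor$. Let $u_0$ be their coordinatewise median. Put $Q=u_0+[-r,r]^d$, and let $\Pi$ denote projection onto $Q$.

2. **Hold a knockout.** For $0\le i\le D$, divide $Q$ into its $2^{di}$ dyadic subcubes of depth $i$. Represent each cube of depth $D$ by its center. For $i=D-1,\dots,0$, represent each cube of depth $i$ by the winner of a match of size $2^{d(D-1-i)}$ among the representatives of its $2^d$ children. Let $v_0$ be the representative of $Q$.

3. **Search.** For each $j=1,\dots,J$, start at $u_0$ and perform $T_j$ rounds. In round $t$, with current point $u$, put
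$$m_t=2^j+\big\lfloor T_je^{-(T_j-t)/2^j}\big\rfloor$$
and compute $s=S_{m_t}(u)^{1/2}$. Move to the winner of a match of size $m_t$ among the $2dj$ points
$$\Pi(u\pm2^{-i}se_l),\qquad1\le i\le j,\quad1\le l\le d.$$
Let $v_j$ be the final point.

4. **Hold play-offs.** Put $w_{J+1}=u_0$. For $j=J,\dots,0$, let $w_j$ be the winner of a match of size $T_j$ between $w_{j+1}$ and $v_j$. Put $\hat u=w_0$.

5. **Estimate.** Let $\mathcal B_n$ be the mean of $N$ fresh replicates of $\hat X(\hat u)$.

Steps 1, 2 and 5 each use at most $n/4$ replications. In search $j$ we have $\sum_tm_t\le3\cdot2^jT_j$, and round $t$ uses at most $6djm_t$ replications. Step 3 therefore uses at most $0.18n$. Step 4 uses $4\sum_jT_j\le0.03n$. Thus the design is a scheme of runlength $n$.

The number $2^j$ is a guess at how much averaging the problem requires. The order of the play-offs protects a good guess from the bad ones. For fixed $j$, the point $v_j$ faces at most $j+1$ matches, each of size proportional to $n$.

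**Theorem 3** *Assume (A1)–(A3). For $n$ large, $\mathcal B_n$ is unbiased and has the following properties.*

*(a) With $\lambda>1$ as in (2),*
$$\operatorname{var}(\mathcal B_n)\le C(\ln n)^C\,n^{-1-\lambda}.$$

*(b) If (A4) holds and $\gamma<\delta$, then*
$$\operatorname{var}(\mathcal B_n)\le C\,n^{-2-\gamma/(\delta-\gamma)}.$$

*(c) If (A4) holds and $\gamma=\delta$, then*
$$P\big(|\mathcal B_n-\mu|>e^{-\kappa n}\big)\le Cn^{-\ln n},$$
*where $\kappa>0$ depends only on $d$ and the constants in the assumptions.*

**Remark 1** The bound in (c) is summable, so $|\mathcal B_n-\mu|\le e^{-\kappa n}$ eventually, almost surely. If the runlength is not known in advance, one can run the design with doubling budgets and report the last completed estimate. This preserves the rates, with a smaller $\kappa$.

We prove the theorem through four lemmas. Let $\mathcal G$ be the event $\{u^*\in Q\}$. All points produced in Steps 2–4 lie in $Q$.

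**Lemma 4** *Under (A1) and (A3), for $n$ large,*
$$P(\mathcal G^c)+E[\nu(\hat u);\mathcal G^c]\le Cn^{-\ln n}.$$

**Proof:** If a coordinate of $u_0$ errs by more than $t$, then so do at least $k/2$ of the sample means. Each mean has at least $n/(8k)$ terms. Put $Z=\|u_0-u^*\|_\infty$. Chebyshev's inequality and a union bound give, for $t\ge r$ and $32\sigma^2/k\le e^{-2}$,
$$P(Z>t)\le d\,2^k\left(\frac{8k\sigma^2}{nt^2}\right)^{k/2}\le d\,e^{-k}(r/t)^k.$$
Hence $P(\mathcal G^c)=P(Z>r)\le de^{-k}$. Integrating the tail gives $E[Z^2;Z>r]\le2dr^2e^{-k}$ for $k\ge4$. On $\mathcal G^c$ we have $\|\hat u-u^*\|\le2\sqrt dZ$, so (3) completes the proof. ■

In the next three lemmas we condition on Step 1, so that $Q$ is fixed.

**Lemma 5** *Under (A1) and (A2), if $u^*\in Q$ and $n$ is large, then*
$$E\nu(\hat u)\le C(\ln n)^Cn^{-\lambda}.$$

**Proof:** Choose nested closed dyadic cubes $Q=Q_0\supset\dots\supset Q_D$ containing $u^*$, and let $y_i$ represent $Q_i$. The maximality of $D$ gives $2^{dD}\ge n/(C\ln n)$. The match that selects $y_i$, for $i<D$, has size $m=2^{d(D-1-i)}$. All its entrants lie in $Q_i$, and
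$$\operatorname{diam}Q_i=2r\sqrt d\;2^{1-D}m^{1/d}\le C(\ln n)^3h_m.$$
The same final bound holds for $Q_D$ with $m=1$, and for $Q$ with $m=T_0$.

Take $\epsilon=1/(D+2)$, so that $\epsilon^{-1}\le C\ln n$. By (5) and (6), there is a number $\Lambda=C(\ln n)^Cn^{-\lambda}$ that bounds $\nu(y_D)$ and also bounds the sum of $\phi_{m,\epsilon}$ over the entrants of each of these matches, including the last play-off. Since $y_{i+1}$ enters the match for $y_i$, and $y_0=v_0$ enters the last play-off, Proposition 1 gives
$$(1-\epsilon)E\nu(y_i)\le E\nu(y_{i+1})+\Lambda,\qquad(1-\epsilon)E\nu(\hat u)\le E\nu(y_0)+\Lambda.$$
Finally, $(1-\epsilon)^{-(D+1)}\le e$, so $E\nu(\hat u)\le e(D+2)\Lambda$. ■

Call $Q$ *regular* if $u^*\in Q$ and $\nabla^2\nu\succeq2aI$ on $Q$. On a regular cube, convexity and Taylor's theorem give
$$\nabla\nu(u)'(u-u^*)\ge\nu(u)\ge a\|u-u^*\|^2.\tag{7}$$
Then $M(u)\le c(\nu(u)/a)^{1+\gamma/2}$, and (4) yields $\phi_{m,\epsilon}(u)\le\nu(u)\exp\{-q_\epsilon m\nu(u)^\theta\}$ for some $q_\epsilon>0$. Maximizing over $\nu(u)$ when $\theta>0$, we obtain for $u\in Q$
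$$\phi_{m,\epsilon}(u)\le\begin{cases}\nu(u)e^{-q_\epsilon m},&\theta=0,\\ C_\epsilon m^{-1/\theta},&\theta>0.\end{cases}\tag{8}$$
The constants do not depend on $Q$. In the next two lemmas, powers with exponent $-1/\theta$ are read as zero when $\theta=0$.

**Lemma 6** *Assume (A1) and (A2) with $\gamma\le\delta$. There are constants $\epsilon\in(0,1)$ and $j_1$ with the following property. If $Q$ is regular and $j\ge j_1$, then a round of search $j$, with size $m\ge2^j$, takes $u\in Q$ to a point $u^+$ satisfying*
$$E\nu(u^+)\le(1-\epsilon)\nu(u)+Cjm^{-1/\theta}.$$

**Proof:** Fix $i_0\ge1$ such that
$$\eta=2^{-i_0}\le\min\left\{\frac1{d\sqrt{2L}},\ \frac{\sqrt a}{2dL},\ \frac d{\sqrt a}\right\},$$
and put $\epsilon=\eta\sqrt a/(12d)\le1/12$. Let $j\ge i_0$, and write $\nu=\nu(u)$ and $\phi=\phi_{m,\epsilon}$. If $\nu=0$, then $s=0$ and $u^+=u$, so assume $\nu>0$.

By (7), some coordinate $l$ satisfies $\partial_l\nu(u)(u_l-u_l^*)\ge\nu/d$. We also have $|u_l-u^*_l|\le\sqrt{\nu/a}$ by (7), and $|\partial_l\nu(u)|\le\sqrt{2L\nu}$ by (3). Therefore
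$$|\partial_l\nu(u)|\ge\frac{\sqrt{a\nu}}d,\qquad|u_l-u_l^*|\ge\frac{\sqrt\nu}{d\sqrt{2L}}\ge\eta\sqrt\nu.$$

Let $y$ be the entrant obtained by moving coordinate $l$ a distance $\eta s$ in the direction of $u_l^*$ and then projecting. This is a descent direction. Because $u^*\in Q$, the displacement $\ell=\|y-u\|$ satisfies
$$\eta\min\{s,\sqrt\nu\}\le\ell\le\eta s.$$
In particular, $\ell\ge\eta\sqrt\nu/2$ when $s^2\ge(1-\epsilon)\nu$. Since $Es^2=\nu$, Taylor's theorem gives
$$\begin{aligned}E\nu(y)&\le\nu-|\partial_l\nu(u)|\,E\ell+\tfrac L2\eta^2\nu\\&\le\nu-6\epsilon(\nu-\phi(u))+3\epsilon\nu\\&\le(1-3\epsilon)\nu+\phi(u).\end{aligned}$$

Apply Proposition 1 conditionally on $s$, and denote the entrants by $y_1,\dots,y_{2dj}$. We obtain
$$E\nu(u^+)\le(1-2\epsilon)\nu+2\Big[\phi(u)+\sum_iE\phi(y_i)\Big].$$
If $\theta>0$, the result follows from (8). If $\theta=0$, then (3) gives $E\nu(y_i)\le(2+L)\nu$. By (8), the bracket is then at most
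$$(2dj+1)(2+L)\exp(-q_\epsilon2^j)\,\nu,$$
which is at most $\epsilon\nu/2$ for all large $j$. ■

**Lemma 7** *Assume (A1) and (A2) with $\gamma\le\delta$. There is a $\kappa>0$ such that, for $n$ large and every regular $Q$,*
$$E\nu(\hat u)\le Ce^{-3\kappa n}\sup_Q\nu+Cn^{-1/\theta}.\tag{9}$$

**Proof:** Take $\epsilon$ and $j_1$ from Lemma 6, and fix $j_0\ge j_1$. If $\theta>0$, choose $j_0$ so large that
$$\omega=(1-\epsilon)\exp\{1/(\theta2^{j_0})\}<1.$$
For $n$ large, $J\ge j_0$ and $T=T_{j_0}\ge n/C$. Iterating Lemma 6 gives
$$E\nu(v_{j_0})\le(1-\epsilon)^T\nu(u_0)+C\sum_{t=1}^T(1-\epsilon)^{T-t}m_t^{-1/\theta}.$$
When $\theta>0$, the inequality $m_t\ge Te^{-(T-t)/2^{j_0}}$ bounds the sum by $T^{-1/\theta}/(1-\omega)$. Thus $E\nu(v_{j_0})$ has a bound of the form (9).

Proposition 1, with $1/2$ in place of $\epsilon$, gives
$$E\nu(w_j)\le2\min\{E\nu(w_{j+1}),E\nu(v_j)\}+4\sup_Q\phi_{T_j,1/2}.$$
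Applying this for $j=j_0,\dots,0$, we find that
$$E\nu(\hat u)\le2^{j_0+1}E\nu(v_{j_0})+2^{j_0+3}\max_{j\le j_0}\sup_Q\phi_{T_j,1/2}.$$
Since $T_j\ge n/C$ for $j\le j_0$, (8) shows that the last term also has a bound of the form (9). ■

**Proof of Theorem 3:** Given $\hat u$, the estimator has mean $\mu$ and variance $\nu(\hat u)/N$. Lemmas 4 and 5 show that $E\nu(\hat u)$ is finite. Hence $\mathcal B_n$ is unbiased with variance $E\nu(\hat u)/N$, and the same two lemmas give (a).

Under (A4), the cube $Q$ is regular on $\mathcal G$ as soon as $2r\sqrt d\le\rho$, and then $\sup_Q\nu\le C$. Part (b) follows from Lemmas 4 and 7, because $1/\theta=1+\gamma/(\delta-\gamma)$. For (c), Lemma 7 and Chebyshev's inequality give
$$P\big(|\mathcal B_n-\mu|>e^{-\kappa n}\big)\le P(\mathcal G^c)+Ce^{-\kappa n},$$
and Lemma 4 applies. ■

**Remark 2** Suppose that (A1) and (A2) hold with $\gamma=\delta$, and that $\nabla^2\nu\succeq2aI$ on all of $\mathbb R^d$. Then $\xi$ is unnecessary. Replace Step 1 by $u_0=0$ and $Q=[-n,n]^d$. This cube is eventually regular, with $\sup_Q\nu\le Cn^2$. Lemma 7 then shows that the variance of $\mathcal B_n$ itself decays exponentially.

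We next give counterparts of the central limit theorem in [7]. Let $\hat s_n^2$ be the sample variance of the replicates in Step 5. Let $\mathcal B_n(t)$ be the estimator obtained by performing that step at $\hat u+te_1$.

**Theorem 8** *Assume (A1)–(A4).*

*(a) Let $t_n>0$ tend to zero. Suppose that $nt_n^{2\theta}\to\infty$ if $\gamma<\delta$, and that $t_n\ge e^{-\kappa n}$ if $\gamma=\delta$. Then*
$$\frac{\sqrt N}{t_n}\big(\mathcal B_n(t_n)-\mu\big)\Rightarrow\mathcal N\big(0,\tfrac12\partial_1^2\nu(u^*)\big).$$

*(b) If $\gamma=\delta$, then for every $x$,*
$$P\big(\sqrt N(\mathcal B_n-\mu)\le x\hat s_n,\ \nu(\hat u)>0\big)-\Phi(x)P(\nu(\hat u)>0)\to0,$$
*where $\Phi$ is the standard normal distribution function. On $\{\nu(\hat u)=0\}$ the estimator is exact.*

**Proof:** For (a), Lemmas 4 and 7 and inequality (7) show that $(\hat u-u^*)/t_n\to0$ in probability. Put $y=\hat u+t_ne_1$. By Taylor's theorem, $\nu(y)/t_n^2\to\frac12\partial_1^2\nu(u^*)$ in probability. Given $y$, the replicates are i.i.d., and their Lyapunov ratio is
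$$\frac{M(y)}{N^{\delta/2}\nu(y)^{1+\delta/2}}=O_p\big((nt_n^{2\theta})^{-\delta/2}\big)=o_p(1).$$
Lyapunov's theorem, applied conditionally, proves (a).

For (b), on $\mathcal G\cap\{\nu(\hat u)>0\}$ the standardized replicates have conditional absolute moment of order $2+\delta$ at most $ca^{-1-\delta/2}$. Under a common bound on this moment, both the central limit theorem and the convergence of $\hat s_n^2/\nu(\hat u)$ to 1 in probability are uniform. Since $P(\mathcal G)\to1$, the result follows. ■

When $\gamma<\delta$, part (a) gives normal limits at rates arbitrarily close to that of Theorem 3(b), although the admissible shifts depend on $\theta$. When $\gamma=\delta$, part (b) justifies the usual confidence interval with no tuning.

## 5 Limits on the Rate of Convergence

We now show that the rates in Theorem 3 are optimal, apart from the logarithmic factor in (a) and the value of $\kappa$ in (c).

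**Theorem 9** *Fix $d$, $\delta$ and $\gamma$, and consider one of the following cases.*

*(a) The assumptions are (A1)–(A3), and $b_n=c_0n^{-(1+\lambda)/2}$.*

*(b) The assumptions are (A1)–(A4), $\gamma<\delta$, and $b_n=c_0n^{-1-\gamma/(2(\delta-\gamma))}$.*

*(c) The assumptions are (A1)–(A4), $\gamma=\delta$, and $b_n=e^{-10n}$.*

*One can choose $c_0>0$ and the remaining constants in the assumptions, independently of $n$, so that the following holds. For $n$ large and every scheme of runlength $n$, with output $\hat\mu$, some model satisfying the assumptions has*
$$P(|\hat\mu-\mu|\ge b_n)\ge1/4.$$

In our models $\xi$ has moments of all orders, so they satisfy the original assumptions of [7] as well. They are built from three-point laws. Call $(z,s,\mu,\nu)$ *admissible* if, with $\Delta=\mu-z$,
$$s>0\qquad\text{and}\qquad2s|\Delta|\le\nu\le s^2/4.$$
The associated law puts mass
$$\pi_\pm=\frac{\nu+\Delta^2\pm s\Delta}{2s^2}$$
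at $z\pm s$, and the remaining mass $\pi_0$ at $z$. When $\nu=\Delta=0$ this is the point mass at $z$, and we then allow $s=0$. Write $H^2=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$ for squared Hellinger distance.

**Lemma 10** *An admissible law with $\nu>0$ has mean $\mu$, variance $\nu$, and absolute central moment of order $2+\delta$ at most $(2s)^\delta\nu$. Also, $\pi_0\ge1-2\nu/s^2$. If $(z,s,\tilde\mu,\tilde\nu)$ is admissible too, then the two laws satisfy*
$$H^2\le\frac{3\,(|\nu-\tilde\nu|+2s|\mu-\tilde\mu|)^2}{s^2\nu}.\tag{10}$$

**Proof:** Admissibility gives $|\Delta|\le s/8$ and $\Delta^2\le\nu/16$. Hence $\pi_\pm\ge\nu/(4s^2)$ and $\pi_0\ge1-2\nu/s^2\ge\nu/s^2$. The first two moments about $z$ are $\Delta$ and $\nu+\Delta^2$, and every atom lies within $2s$ of $\mu$. This proves the moment assertions.

Put $A=(|\nu-\tilde\nu|+2s|\mu-\tilde\mu|)/(2s^2)$. Since $|\Delta^2-\tilde\Delta^2|\le s|\mu-\tilde\mu|$, we have $|\pi_\pm-\tilde\pi_\pm|\le A$ and $|\pi_0-\tilde\pi_0|\le2A$. Therefore
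$$H^2\le\sum_i\frac{(\pi_i-\tilde\pi_i)^2}{\pi_i}\le\frac{12A^2s^2}\nu.\qquad■$$

We also use Le Cam's two-point method and standard properties of $H$ [19, Chapter 2]. Total variation distance lies between $H^2/2$ and $H$. The quantity $H^2$ is subadditive over independent components. Normal laws with identity covariance and means $x,y$ have $H^2\le\|x-y\|^2/4$. Two consequences will be needed.

- If the replication laws of two models have $H^2\le\eta\le2$ at every $u$, then the complete records of a scheme have $H^2\le n\eta$. Indeed, integrating out the replications from last to first bounds the affinity $1-H^2/2$ below by $(1-\eta/2)^n$.
- If two models have means $\pm b$ and their records are within total variation $1/2$, then $P(|\hat\mu-\mu|\ge b)\ge1/4$ in one of them. This holds because the events $\{|\hat\mu\mp b|<b\}$ are disjoint.

**Proof of Theorem 9:** In each case we specify $X$, $\xi$ and $\hat X(u)$, and put $Y(u)=\hat X(u)-X$. In (a) and (b) these three variables are independent, with
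$$\mu=\pm b,\qquad X\sim\mathcal N(\mu,1),\qquad\xi\sim\mathcal N(u^*,I).$$
The law of $\hat X(u)$ is a three-point law with center $z(u)=b$ if $u_1>0$, and $z(u)=-b$ otherwise. The center is the same for both signs of $\mu$.

*(a)* Let $m$ attain the maximum in (6). There is a $c_1\in(0,1)$, depending only on $d$, such that each of the two sets
$$\{\|u\|\le n^{-1/2}/10,\ \pm u_1>0\}$$
contains at least $5n/m$ disjoint balls of radius $h=c_1h_m$. Put
$$V=\psi(h,m),\qquad s=2\sqrt{mV},\qquad b=c_2\sqrt{V/n},$$
where $c_2\le1/8$ is chosen below. By (6), $b$ is at least a constant multiple of $n^{-(1+\lambda)/2}$.

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes for $\|x\|\le1/2$ and equals 1 for $\|x\|\ge1$. For either sign of $\mu$, let $u^*$ be the center of one of the balls in the set with that sign, and put
$$\nu(u)=V\chi((u-u^*)/h).$$
Inside the ball, $\Delta=0$. Outside it, $2s|\Delta|\le4sb\le V=\nu(u)$. Also $V\le s^2/4$, so the laws are admissible.

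Since $V\le h^2$, assumption (A1) holds with $L$ depending only on $\chi$. We have $M(u)=0$ for $\|u-u^*\|\le h/2$, and everywhere
$$M(u)\le(2s)^\delta V=4^\delta m^{\delta/2}V^{1+\delta/2}\le4^\delta h^{2+\gamma}.$$
This gives (A2).

To choose the balls, introduce two reference models $R_\pm$. They have $\mu=\pm b$ and the same $z$ and $s$, but $\nu\equiv V$ and $\xi\sim\mathcal N(0,I)$. By (10) and $V\le1$, their replication laws have $H^2\le Cc_2^2/n$. Choose $c_2$ so that their records are within total variation $1/10$.

Under $R_+$, some ball in the positive set receives at most $m/5$ replications in expectation. Take $u^*$ to be its center. Replacing the constant variance $V$ by $\nu(u)$ changes a replication law only inside that ball, and there by at most $V/s^2=1/(4m)$ in total variation. Couple the two runs until their first disagreement. The probability of a disagreement is at most $(m/5)/(4m)=1/20$. Moving the mean of $\xi$ to $u^*$ then costs at most $\sqrt n\|u^*\|/2\le1/20$ more.

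The same argument applies to $R_-$. We obtain two models satisfying (A1)–(A3), with means $\pm b$, whose records are within total variation $3/10$. This proves (a).

*(b)* Put $h=(c_1/n)^{1/(2\theta)}$ and $b=h^{1+\theta}/48$, where $c_1\in(0,1)$ is chosen below. The two models have $\mu=\pm b$, $u^*=\pm he_1$, and
$$\nu_\pm(u)=\frac{\|u\mp he_1\|^2}{1+\|u\mp he_1\|^2}.$$
Assumptions (A1) and (A4) hold with constants independent of $n$. Also $|\sqrt{\nu_+}-\sqrt{\nu_-}|\le2h$.

Call $u$ *far* if $\nu_+(u)\ge16h^2$, and *near* otherwise. At far points, $\nu_+/4\le\nu_-\le9\nu_+/4$, and both models use $s=3\nu_+^{(1-\theta)/2}$. At near points, $\nu_\pm\le36h^2$, and each model uses its own $s=3\nu_\pm^{(1-\theta)/2}$.

In either model, $\nu\le s^2/4$ and $s\le6\nu^{(1-\theta)/2}$ everywhere. If $\Delta\ne0$, then $\|u-u^*\|\ge h$, so $h^2\le2\nu$ and
$$2s|\Delta|\le\tfrac12\nu^{(1-\theta)/2}h^{1+\theta}\le\nu.$$
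The laws are therefore admissible. Lemma 10 gives $M\le12^\delta\nu^{1+\gamma/2}$, which implies (A2).

At a near point, both laws put mass at least $1-36h^{2\theta}$ on $z(u)$, so $H^2\le72h^{2\theta}$. At a far point, $|\nu_+-\nu_-|\le5h\sqrt{\nu_+}$, and (10) gives
$$H^2\le C\left(\frac{h^2}{s^2}+\frac{b^2}{\nu_+}\right)\le Ch^{2\theta}.$$
The variables $X$ and $\xi$ add at most $b^2+h^2\le2h^{2\theta}$. Hence the records have $H^2\le Cnh^{2\theta}=Cc_1$, which is at most $1/4$ for small $c_1$. Since $(1+\theta)/(2\theta)=1+\gamma/(2(\delta-\gamma))$, this proves (b).

*(c)* For $t\in(0,1)$, take $\mu=t$ and $u^*=te_1$. Write $R=\|u-u^*\|$. Put $z=u_1$ and $\nu=64R^2$, and for $R>0$ let $s$ be the integer power of 2 in $[16R,32R)$. Since $|\Delta|\le R$, the laws are admissible.

Generate a replication from independent uniform variables $U$ and $\tilde U$. Set $\hat X(u)=z+s$ if $U\le\pi_+$, set $\hat X(u)=z-s$ if $1-U\le\pi_-$, and set $\hat X(u)=z$ otherwise. Put $X=1\{\tilde U\le t\}$ and $\xi=Xe_1$. By Lemma 10, (A1)–(A4) hold with $\gamma=\delta$, uniformly in $t$.

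Fix all the uniforms and the randomization of the scheme, so that the record is a function of $t$. We claim that after $i$ replications, $(0,1)$ is partitioned, up to a countable set, into intervals $I$ on which the record is constant, with
$$\sum_I|I|^{1/2}\le100^i.\tag{11}$$

This is clear for $i=0$. On any one such interval $I$, the next parameter $u$ is fixed. Split $I$ according to the sign of $t-u_1$ and the value of $s$. Each part is an interval of length at most $\min\{|I|,s/16\}$. On a part, $\pi_+$ and $\pi_-$ are nonconstant quadratics in $t$, so the three comparisons with $U$ and $\tilde U$ introduce at most five cuts. Thus each value of $s$ produces at most 12 intervals.

If $s\ge32|I|$, then $R>|I|$. As $R$ varies by at most $|I|$ on $I$, at most two such values of $s$ occur. The square roots of the lengths of the new intervals therefore sum to at most
$$12\Big(2|I|^{1/2}+\sum_{s<32|I|}(s/16)^{1/2}\Big)\le100\,|I|^{1/2},$$
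where the sum is over powers of 2. This proves (11).

The output $\hat\mu$ is constant on each final interval. Hence the set of $t$ with $|\hat\mu-t|<e^{-10n}$ has measure at most
$$\sum_I\min\{|I|,2e^{-10n}\}\le\sqrt2\,e^{-5n}100^n.$$
This bound tends to zero. Averaging over the fixed randomness and applying Fubini's theorem proves (c). ■

## 6 Conclusions

The rate $n^{-1}$ in [7] reflects the use of a sample mean to tune the control variate. Under the same assumptions, comparisons of sample variances give a polynomially faster rate without user intervention. When the variance has a positive definite Hessian at $u^*$, the ratio $\gamma/\delta$ determines the optimal rate. The rate is polynomial when the ratio is below 1, with an exponent that grows without bound as the ratio approaches 1, and it is exponential when the ratio equals 1.

We have not determined whether the logarithmic factor in Theorem 3(a) is necessary. The best constant $\kappa$ in Theorem 3(c), and its dependence on $d$, also remain open. Good bounds on $\kappa$ would help to identify the runlengths at which the asymptotic gain becomes useful.

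## References

[1] T. Badowski. Adaptive importance sampling via minimization of estimators of cross-entropy, mean square, and inefficiency constant. arXiv:1505.06448, 2015.

[2] M.-L. Cauwet. Noisy optimization: convergence with a fixed number of resamplings. arXiv:1404.2553, 2014.

[3] R. Chen and S. Wild. Randomized derivative-free optimization of noisy convex functions. arXiv:1507.03332, 2015.

[4] E. Gobet and S. Maire. Sequential control variates for functionals of Markov processes. *SIAM J. Numer. Anal.*, 43:1256–1275, 2005.

[5] S. G. Henderson and P. W. Glynn. Approximating martingales for variance reduction in Markov process simulation. *Math. Oper. Res.*, 27:253–271, 2002.

[6] S. G. Henderson and R. Pasupathy. Combining control variates and likelihood ratios for variance reduction in simulation. arXiv:2611.40226, 2026.

[7] S. G. Henderson and B. Simon. Adaptive simulation using perfect control variates. *J. Appl. Probab.*, 41:859–876, 2004.

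[8] M. Jebalia, A. Auger, and N. Hansen. Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments. *Algorithmica*, 59:425–460, 2011.

[9] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[10] S. Kim and S. G. Henderson. Adaptive control variates for finite-horizon simulation. *Math. Oper. Res.*, 32:508–527, 2007.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review*, 45:385–482, 2003.

[12] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 47:173–180, 1993.

[13] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), Article 15, 2003.

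[14] R. Munos. Geometric variance reduction in Markov chains: application to value function and gradient estimation. *J. Mach. Learn. Res.*, 7:413–427, 2006.

[15] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, 2011.

[16] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[17] J. Neufeld, A. György, D. Schuurmans, and C. Szepesvári. Adaptive Monte Carlo via bandit allocation. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.

[18] F. Portier and J. Segers. Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.*, 56:1168–1186, 2019.

[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.
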